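\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\n}{\mathbf{n}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\esup}{ess\,sup}

\begin{document}
\title{Stabilization of multi-dimensional discrete-velocity kinetic models from a part of the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discrete-velocity kinetic models in a bounded connected Lipschitz domain, with feedback acting only on an open part of the boundary, called the window. The remaining wall is only required not to create energy. For a model linearized at a positive uniform steady state, we prove that every window gives exponential $L^2$-decay for all such walls if and only if no non-zero collision invariant is supported in a hyperplane through the origin of the velocity space. For arbitrary models, the stabilizing windows are characterized exactly in two dimensions, and up to a borderline case in strictly convex domains of any dimension. For symmetric models with bounce-back walls, every window works if and only if the same condition holds for the even invariants. Under this condition we also stabilize the nonlinear model locally, around nearby non-uniform steady states, in uniformly convex domains and in boxes aligned with the velocities. The results are applied to the coplanar model.
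\end{abstract}

\section{Introduction}

Our subject is the boundary stabilization of discrete-velocity models of the Boltzmann equation when only a part of the boundary can be actuated. In these models the gas particles have finitely many velocities, and their densities solve a semi-linear hyperbolic system with a quadratic collision term \cite{Gatignol,PI}. A real container has valves on a small portion of its surface and reflects the particles elsewhere. It is therefore natural to ask which portions suffice.

In one space dimension, boundary stabilization of balance laws is well developed; see \cite{BC}, as well as \cite{HY} for relaxation systems and \cite{Yong19} for vanishing characteristic speeds. One-dimensional discrete-velocity models in bounded regions were studied in \cite{Kawashima,NS}.

In several dimensions, the closest work is that of Yang and Yong \cite{YY}. For a linearized model without static particles, they prove exponential $L^2$-decay whenever a certain weighted boundary flux is non-negative. This rule admits zero inflow on the whole boundary and many feedback laws, but a perfectly reflecting piece of wall can violate it (see Section \ref{sec:app}). They leave nonlinear models and non-uniform steady states for future work. Related Lyapunov functionals appear in \cite{HT,YY2}, and a numerical counterpart in \cite{YY3}. In \cite{HT} a part of the boundary carries no feedback, but the inflow is set to zero there. Backstepping has been extended to multi-dimensional systems with collinear velocities \cite{Bel}. Yang \cite{Yang} has recently stabilized quasilinear systems with non-characteristic boundary, a hypothesis which no discrete-velocity model satisfies in a smooth bounded domain of dimension at least two. Stationary solutions of certain planar models with prescribed inflow are constructed in \cite{AN}.

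Geometric conditions for localized damping are classical for waves \cite{BLR}. They are also known for linear kinetic equations whose collisions conserve only mass and act in a part of the domain \cite{HKL,DHHM}. Our situation is different. The collisions act everywhere, but they conserve several quantities and may leave plane waves of arbitrarily high frequency undamped. In other words, the Shizuta--Kawashima condition \cite{SK} may fail, as it does for the coplanar model.

The purpose of this note is to determine which windows stabilize a given linearized model, whatever passive wall occupies the rest of the boundary. The answer depends on the subspaces spanned by the supports of the collision invariants. Theorem \ref{T1} characterizes, in every dimension, the models that are stabilized from every window. It also characterizes the stabilizing windows of an arbitrary model, exactly in the plane and up to a borderline case in strictly convex domains. The main theorem of \cite{YY} is recovered when the window is the whole boundary. Theorem \ref{T2} gives the sharp condition for symmetric models with bounce-back walls. Theorem \ref{T3} is a local result for the nonlinear model and for non-uniform steady states, in uniformly convex domains and in boxes aligned with the velocities.

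We proceed as follows. Section \ref{sec:pre} describes the models and the boundary laws. The main result is proved in Section \ref{sec:main}, where the Lyapunov functional is replaced by a space-time inequality obtained by induction on the number of collision invariants. Section \ref{sec:bb} treats bounce-back walls and the nonlinear problem, and Section \ref{sec:app} contains applications. Well-posedness is discussed in the Appendix.

\section{Preliminaries}\label{sec:pre}

Let $\Omega\subset\R^d$ be a bounded connected open set with Lipschitz boundary and outward unit normal $\n$. Let $u_1,\dots,u_n\in\R^d$ be distinct velocities, one of which may be zero. The number densities satisfy
\begin{equation}\label{model}
D_k\tilde f_k=Q_k(\tilde f):=\sum_{ijl}A_{ij}^{kl}(\tilde f_i\tilde f_j-\tilde f_k\tilde f_l),\qquad D_k:=\partial_t+u_k\cdot\nabla_x,
\end{equation}
where $A_{ij}^{kl}=A_{kl}^{ij}=A_{lk}^{ij}\ge0$. Fix a constant state $f_e$ with positive components $f_k^e$ and $Q(f_e)=0$. In the variables $g_k=(\tilde f_k-f_k^e)/\sqrt{f_k^e}$, the model reads
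\begin{equation}\label{nonlin}
Dg+Lg=B(g,g),\qquad Dg:=(D_1g_1,\dots,D_ng_n)^T,
\end{equation}
with $B$ symmetric and bilinear. Its linearization is
\begin{equation}\label{lin}
Dg+Lg=0.
\end{equation}
It is classical (see \cite{Gatignol} and \cite[Lemma 1]{YY}) that the matrix $L$ is symmetric, with
$$
z^TLz=\frac14\sum_{ijkl}A_{ij}^{kl}f_i^ef_j^e(\psi_i+\psi_j-\psi_k-\psi_l)^2,\qquad \psi_k=z_k/\sqrt{f_k^e}.
$$
Thus $N:=\ker L$ is the space of collision invariants, up to a positive diagonal scaling. For $\phi\in\R^n$ we set
$$
V(\phi)=\spn\{u_k:\phi_k\ne0\}\subset\R^d,
$$
and we define
$$
N_0=\spn\{\phi\in N:V(\phi)\ne\R^d\}.
$$
We shall often use the following elementary fact. If $p$ and $q$ are seminorms on a finite-dimensional space and $p$ vanishes wherever $q$ does, then $p\le Cq$.

A \emph{window} is a non-empty relatively open set $\omega\subset\partial\Omega$. For $u_k\ne0$, a \emph{$k$-chord} is a connected component $c=\{x+su_k:0<s<\ell\}$ of the intersection of $\Omega$ with a line parallel to $u_k$. By the area formula, Lebesgue measure on $\Omega$ equals $|u_k\cdot\n|\,d\sigma\,ds$ when the chords are labelled by their entry points, or by their exit points. This gives a meaning to ``almost every chord''. Let $E_k$ be the union of the $k$-chords having at least one endpoint in $\omega$. We call $u_k$ \emph{swept} if $u_k\neq0$ and $\Omega\setminus E_k$ has measure zero.

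For functions of $(t,x)$ with $t\in\R$, we write
$$
[g](x)=\|g(\cdot,x)\|_{L^2(\R)},\qquad \|g\|_U^2=\int_U[g]^2dx,\qquad
|g|_\omega^2=\sum_k\int_\omega[g_k]^2|u_k\cdot\n|\,d\sigma .
$$
The norm of $L^2(\Omega)$ is denoted by $\|\cdot\|$. Let $\mathcal W$ be the space of all $g\in L^2(\R\times\Omega)$ with $Dg\in L^2(\R\times\Omega)$, and let $H^\infty=\bigcap_mH^m(\R^{1+d};\R^n)$. The restrictions of elements of $H^\infty$ are dense in $\mathcal W$, by the usual partition of unity, translation and mollification. If $g\in\mathcal W$, then on almost every $k$-chord $c$ the map $s\mapsto g_k(\cdot+s,x+su_k)$ belongs to $H^1(0,\ell;L^2(\R))$. Its endpoint values define the traces of $g_k$, and
\begin{equation}\label{chord}
[g_k](y)\le[g_k](z)+\int_c[D_kg_k]\,ds,\qquad y,z\in\bar c .
\end{equation}
Taking $z\in\omega$ and integrating over the chords, we get
\begin{equation}\label{seen}
\|g_k\|_{E_k}\le C\big(\|Dg\|_\Omega+|g|_\omega\big).
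\end{equation}

Next we describe the boundary laws. The incoming and outgoing energy fluxes are the integrals of $\sum_kg_k^2|u_k\cdot\n|$, the sum being over $u_k\cdot\n<0$ and $u_k\cdot\n>0$, respectively. On $\omega$ we apply any feedback for which the incoming flux is at most $\kappa^2$ times the outgoing one, where $0\le\kappa<1$. Zero inflow is an example. The wall $\partial\Omega\setminus\omega$ is \emph{passive}, meaning that its incoming flux does not exceed its outgoing flux. These laws may be non-local, nonlinear or time-dependent. For solutions of \eqref{lin} with square-integrable traces, they imply
\begin{equation}\label{energy}
\|g(t_2)\|^2+\int_{t_1}^{t_2}\Big(2\int_\Omega g^TLg\,dx+\gamma\sum_k\int_\omega g_k^2|u_k\cdot\n|\,d\sigma\Big)dt\le\|g(t_1)\|^2
\end{equation}
for $0\le t_1\le t_2$, with $\gamma=(1-\kappa^2)/(1+\kappa^2)$.

We call the window $\omega$ \emph{stabilizing} if, for every $\gamma>0$, there are $C,\nu>0$ such that every distributional solution $g\in C([0,\infty);L^2(\Omega))$ of \eqref{lin} satisfying \eqref{energy} obeys
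\begin{equation}\label{decay}
\|g(t)\|\le Ce^{-\nu t}\|g(0)\|,\qquad t\ge0.
\end{equation}
In particular, $C$ and $\nu$ do not depend on the wall. Like the design rule in \cite{YY}, this is a statement about all solutions that satisfy an inequality. For zero inflow and for bounce-back walls, such solutions are constructed in the Appendix.

\section{Main result}\label{sec:main}

Recall that $\Omega$ is strictly convex if the open segment between any two distinct points of $\bar\Omega$ lies in $\Omega$.

\begin{theorem}\label{T1}
Let $\Omega$ be a bounded connected Lipschitz domain. The following statements hold for the linearized model \eqref{lin}.
\begin{itemize}
\item[(i)] A window $\omega$ is stabilizing if every non-zero $\phi\in N_0$ has $\phi_k\ne0$ for some swept velocity $u_k$. This condition is also necessary if $d\le2$ or, more generally, if $N_0$ is spanned by vectors $\phi$ with $\dim V(\phi)\le1$.
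\item[(ii)] All windows are stabilizing if and only if $V(\phi)=\R^d$ for every non-zero $\phi\in N$.
\item[(iii)] Let $\Omega$ be strictly convex, and consider the affine spaces $x+V(\phi)$ with $x\in\bar\Omega$ and $0\ne\phi\in N$. If all of them meet $\omega$, then $\omega$ is stabilizing. If one of them misses $\bar\omega$, then $\omega$ is not stabilizing.
\end{itemize}
\end{theorem}

For a subspace $M\subset\R^n$, set
$$
R_M(g;U)=\|Dg\|_U+\|\dist(g,M)\|_U .
$$
The decay will be deduced from the inequality
\begin{equation}\label{obs}
\|g\|_\Omega\le C\big(R_N(g;\Omega)+|g|_\omega\big),\qquad g\in\mathcal W,
\end{equation}
which involves no trace on the wall. Space-time inequalities are used for a similar purpose in \cite{AAMN,DHHM}. To establish \eqref{obs} we need three lemmas.

Fix an $n\times n$ matrix $\Pi$, and put
$$
\mathcal V(M)=\{V(\phi):\phi\in M,\ \Pi\phi\ne0\}.
$$
The first two lemmas hold for every subspace $M$ and are proved by the same induction on $\dim M$. If $\Pi M=\{0\}$, then $|\Pi z|\le C\dist(z,M)$ and both lemmas are immediate. Otherwise, let $J$ be the set of indices $j$ such that $\phi_j\ne0$ for some $\phi\in M$. Since $M$ is not a finite union of proper subspaces, some $\phi\in M$ has support $J$ and satisfies $\Pi\phi\ne0$. Hence
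$$
V_J:=\spn\{u_j:j\in J\}\in\mathcal V(M).
$$
For $j\in J$, the space $M_j=\{\phi\in M:\phi_j=0\}$ has smaller dimension than $M$. Moreover, $\mathcal V(M_j)\subset\mathcal V(M)$ and
\begin{equation}\label{reduce}
R_{M_j}(w;U)\le C\big(R_M(w;U)+\|w_j\|_U\big).
\end{equation}
The induction hypothesis for $M_j$ will be applied to a function $w$ built from $g$ by a difference or a derivative in the direction $(1,u_j)$. Eliminating one unknown at a time in this way is a classical device for functional equations; see \cite{KLR}. Below, the scalar operator $D_j$ applied to a vector acts on all its components.

\begin{lemma}\label{Lint}
Let $O\subset\Omega$ be open. Suppose that, for every $V\in\mathcal V(M)$ and $x\in\Omega$, the connected component of $(x+V)\cap\Omega$ containing $x$ meets $O$. Then for every compact $K\subset\Omega$ there are compact sets $K'\subset\Omega$, $K''\subset O$ and a constant $C$ such that
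\begin{equation}\label{int}
\|\Pi g\|_K\le C\big(R_M(g;K')+\|\Pi g\|_{K''}\big),\qquad g\in H^\infty .
\end{equation}
\end{lemma}

\begin{proof}
Call a point of $\Omega$ good if an estimate \eqref{int} holds for some closed ball $K$ of positive radius centred at it. The points of $O$ are good. By compactness, it suffices to show that all points are good.

Let $I\subset\Omega$ be a compact segment parallel to some $u_j\ne0$ with $j\in J$, and let $K\subset\Omega$ be a compact neighbourhood of $I$. The induction hypothesis for $M_j$ provides sets $K'$ and $K''$. Choose compact neighbourhoods $K_1'\subset\Omega$ and $K_1''\subset O$ of these sets, and consider
$$
w(t,x)=g(t+s,x+su_j)-g(t,x),\qquad |s|\le s_0,
$$
where $s_0>0$ is so small that $K'+su_j\subset K_1'$ and $K''+su_j\subset K_1''$. Translations commute with $D$ and with constant matrices, and
$$
w_j(t,x)=\int_0^s(D_jg_j)(t+s',x+s'u_j)\,ds' .
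$$
Thus \eqref{reduce} gives $R_{M_j}(w;K')\le CR_M(g;K_1')$, and the induction hypothesis yields
$$
\|\Pi w\|_K\le C\big(R_M(g;K_1')+\|\Pi g\|_{K_1''}\big).
$$
For a ball $U\subset K$ we have $\|\Pi g\|_{U+su_j}\le\|\Pi g\|_U+\|\Pi w\|_K$. Hence, if $y\in I$ is good, so is $y+su_j$ for $|s|\le s_0$. After finitely many steps, all of $I$ is good as soon as one of its points is.

The component of $(x+V_J)\cap\Omega$ containing a given $x$ is connected and open in $x+V_J$. Any two of its points can therefore be joined within it by a polygonal path with edges parallel to the $u_j$, $j\in J$. This component meets $O$, so $x$ is good.
\end{proof}

To reach the boundary, we use Sobolev's integral representation on a cone, as in proofs of Korn-type inequalities \cite{Smith}. We call $v\in\R^d$ \emph{inward} at $x_0\in\partial\Omega$ if there is $\rho_0>0$ such that $x+sv'\in\Omega$ whenever $x\in\bar\Omega$, $|x-x_0|<\rho_0$, $|v'-v|<\rho_0$ and $0<s\le\rho_0$. A Lipschitz domain has an inward vector at each boundary point. If $\Omega$ is convex, then $y-x_0$ is inward at $x_0$ for every $y\in\Omega$.

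\begin{lemma}\label{Lbd}
Let $x_0\in\partial\Omega$ and $\Omega_\rho=\{x\in\Omega:|x-x_0|<\rho\}$. Suppose that every $V\in\mathcal V(M)$ contains an inward vector at $x_0$. Then for every $\rho>0$ there are $r>0$, a compact set $K\subset\Omega_\rho$ and a constant $C$ such that
$$
\|\Pi g\|_{\Omega_r}\le C\big(R_M(g;\Omega_\rho)+\|\Pi g\|_K\big),\qquad g\in H^\infty .
$$
\end{lemma}

\begin{proof}
For $y\in\R^J$ put $u(y)=\sum_jy_ju_j$ and $T_yg(t,x)=g(t+\sum_jy_j,x+u(y))$. The space $V_J$ contains an inward vector $v$. Take $\chi\in C_c^\infty(\R^J)$ with integral one, supported near a point that $u(\cdot)$ maps to a small positive multiple of $v$. We can do this so that, for some $\rho_1\in(0,\rho)$,
\begin{equation}\label{cone}
x+su(y)\in\Omega_\rho\quad\text{for all }x\in\overline{\Omega_{\rho_1}},\ 0<s\le1,\ y\in\supp\chi .
\end{equation}
Integrating the identity $T_yg-g=\sum_j\int_0^1y_jT_{sy}D_jg\,ds$ against $\chi$ gives
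\begin{equation}\label{rep}
g=G_0g-\sum_{j\in J}D_jG_jg,\qquad G_0=\int\chi(y)T_y\,dy,\qquad G_j=\int_0^1\!\!\int y_j\chi(y)T_{sy}\,dy\,ds .
\end{equation}

Clearly $G_j$ is bounded on $L^2(\R^{1+d})$, and so is $D_jG_j$. Indeed, let $(\tau,\xi)$ be the Fourier variables and $\eta=(\tau+u_j\cdot\xi)_{j\in J}$. The symbol of $D_jG_j$ satisfies
$$
\Big|\eta_j\int_0^1\!\!\int y_j\chi(y)e^{isy\cdot\eta}dy\,ds\Big|\le C|\eta|\int_0^1\frac{ds}{(1+s|\eta|)^2}\le C .
$$
For an open set $U\subset\Omega_{\rho_1}$, let $U^*=\{x+su(y):x\in U,\ 0\le s\le1,\ y\in\supp\chi\}$, which is a subset of $\Omega_\rho$. On the open set $\R\times U$ we have $G_jw=G_j(\mathbf 1_{U^*}w)$. Consequently,
\begin{equation}\label{local}
\|G_jw\|_U+\|D_jG_jw\|_U\le C\|w\|_{U^*}.
\end{equation}

Now set $w^j=D_jG_jg\in H^\infty$. The operator $D_jG_j$ commutes with $D$ and with constant matrices, and the $j$-th component of $w^j$ is $G_j(D_jg_j)$. By \eqref{reduce} and \eqref{local}, we have $R_{M_j}(w^j;\Omega_{\rho_1})\le CR_M(g;\Omega_\rho)$. The induction hypothesis, with $\rho_1$ in place of $\rho$, gives $r_j>0$ and a compact $K_j\subset\Omega_{\rho_1}$ such that
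$$
\|\Pi w^j\|_{\Omega_{r_j}}\le C\big(R_M(g;\Omega_\rho)+\|\Pi w^j\|_{K_j}\big).
$$
Choose an open $U_j\supset K_j$ with closure in $\Omega_{\rho_1}$. Then $\|\Pi w^j\|_{K_j}\le C\|\Pi g\|_{U_j^*}$ by \eqref{local}, and $U_j^*$ is relatively compact in $\Omega_\rho$ by \eqref{cone}. Finally, $\|\Pi G_0g\|_{\Omega_{\rho_1}}\le C\|\Pi g\|_{K_0}$, where $K_0=\overline{\Omega_{\rho_1}}+u(\supp\chi)$ is a compact subset of $\Omega_\rho$. The lemma follows from \eqref{rep}, with $r$ the smallest of $\rho_1$ and the $r_j$.
\end{proof}

\begin{lemma}\label{Lglob}
(a) Let $O\subset\R^d$ be open. Suppose that $M=N$ satisfies the hypothesis of Lemma \ref{Lint} for $O\cap\Omega$, and that of Lemma \ref{Lbd} at every point of $\partial\Omega\setminus O$. Then
$$
\|\Pi g\|_\Omega\le C\big(R_N(g;\Omega)+\|\Pi g\|_{O\cap\Omega}\big),\qquad g\in\mathcal W .
$$
(b) Let $\Pi_0$ be the orthogonal projection onto $N_0^\perp$. For every model and every window,
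\begin{equation}\label{partial}
\|\Pi_0g\|_\Omega\le C\big(R_N(g;\Omega)+|g|_\omega\big),\qquad g\in\mathcal W .
\end{equation}
\end{lemma}

\begin{proof}
(a) By density we may assume $g\in H^\infty$. Cover $\partial\Omega\setminus O$ by finitely many of the balls given by Lemma \ref{Lbd}. The part of $\Omega\setminus O$ outside these balls is a compact subset of $\Omega$. We apply Lemma \ref{Lint} to its union with the compact sets produced by Lemma \ref{Lbd}.

(b) By Rademacher's theorem, $\partial\Omega$ has a tangent plane at some $x_0\in\omega$, with outward normal $\n_0$. For small $\delta>0$, the ball $O$ with centre $x_0-\delta\n_0$ and radius $\delta/2$ lies in $\Omega$. If $y\in O$ and $u_k\cdot\n_0\ne0$, the point $y'=y+3\delta u_k/(u_k\cdot\n_0)$ satisfies $(y'-x_0)\cdot\n_0>\delta$ and $|y'-x_0|\le C\delta$. For small $\delta$ it is therefore outside $\Omega$, and the segment from $y$ to $y'$ leaves $\Omega$ through $\omega$. Thus $O\subset E_k$ whenever $u_k\cdot\n_0\ne0$. Moreover,
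$$
|\Pi_0z|\le C\Big(\dist(z,N)+\sum_{u_k\cdot\n_0\ne0}|z_k|\Big),
$$
because the right-hand side vanishes only if $z\in N$ and $V(z)\subset\n_0^\perp$, in which case $z\in N_0$. By \eqref{seen}, $\|\Pi_0g\|_O$ is bounded by the right-hand side of \eqref{partial}. For $\Pi=\Pi_0$ we have $\mathcal V(N)\subset\{\R^d\}$. Since $\Omega$ is connected and Lipschitz, part (a) applies and gives \eqref{partial}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
\emph{Step 1: inequality \eqref{obs} implies \eqref{decay}.} Let $g$ satisfy \eqref{lin} and \eqref{energy}. For $T>2$, choose $\zeta\in C_c^\infty(0,T)$ with $0\le\zeta\le1$, $|\zeta'|\le2$ and $\zeta=1$ on $[1,T-1]$. Then $w=\zeta(t)g$ belongs to $\mathcal W$, and $Dw=\zeta'g-\zeta Lg$. Since $|Lz|^2+\dist(z,N)^2\le Cz^TLz$, inequality \eqref{energy} gives $R_N(w;\Omega)+|w|_\omega\le C\|g(0)\|$ with $C$ independent of $T$. As $\|g(t)\|$ is non-increasing, \eqref{obs} yields
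$$
(T-2)\|g(T)\|^2\le\|w\|_\Omega^2\le C\|g(0)\|^2 .
$$
For a fixed large $T$ we obtain $\|g(T)\|\le\|g(0)\|/2$, and iteration gives \eqref{decay}.

\emph{Step 2: sufficiency.} Under the condition in (i), we have $|z|\le C(|\Pi_0z|+\sum|z_k|)$, the sum being over the swept velocities. Hence \eqref{obs} follows from \eqref{seen} and \eqref{partial}. The condition in (ii) says that $N_0=\{0\}$, and then (i) applies to every window.

Consider (iii). Each $x_0\in\omega$ has a neighbourhood whose intersection with $\Omega$ lies in $E_k$ for all $u_k\ne0$. Otherwise there would be chords through points tending to $x_0$ whose endpoints stay away from $x_0$. In the limit, $x_0$ would lie in an open segment between two points of $\bar\Omega$, contrary to strict convexity. Let $O$ be the union of these open neighbourhoods.

Let $0\ne\phi\in N$, $x\in\bar\Omega$ and $y\in\omega\cap(x+V(\phi))$. If $x\in\Omega$, the segment $[x,y)$ lies in $\Omega$ and meets $O$. In particular, $V(\phi)\ne\{0\}$. If $x\in\partial\Omega\setminus O$, then $(x+y)/2\in\Omega$, so $(y-x)/2\in V(\phi)$ is inward at $x$. Thus Lemma \ref{Lglob}(a) applies with $\Pi$ the identity. Since no non-zero $\phi\in N$ has $V(\phi)=\{0\}$, we also have
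\begin{equation}\label{moving}
|z|\le C\Big(\dist(z,N)+\sum_{u_k\ne0}|z_k|\Big).
\end{equation}
Together with \eqref{seen}, this bounds $\|g\|_{O\cap\Omega}$ by the right-hand side of \eqref{obs}, and \eqref{obs} follows.

\emph{Step 3: necessity.} Suppose that $0\ne\phi\in N$ and a set $F\subset\Omega$ of positive measure have the following property: whenever $\phi_k\ne0$ and $u_k\ne0$, the set $F$ is a union of $k$-chords without endpoints in $\omega$. Then $g=\mathbf 1_F\phi$ is a stationary solution of \eqref{lin} with zero flux on $\omega$. It satisfies \eqref{energy}, so $\omega$ is not stabilizing. We find such a pair in each case.

For (ii), let $0\ne\phi\in N$ and $V(\phi)\subset\xi^\perp$ with $\xi\ne0$. Fix $x_1\in\Omega$ and take
\begin{equation}\label{half}
F=\{x\in\Omega:\xi\cdot(x-x_1)<0\},\qquad \omega=\{x\in\partial\Omega:\xi\cdot(x-x_1)>0\}.
\end{equation}
For (iii), if $x+V(\phi)$ misses $\bar\omega$, take $F=\{y\in\Omega:\dist(y,x+V(\phi))<\delta\}$ with $\delta$ small.

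For (i), let $\omega$ be stabilizing. The choice $F=\Omega$ shows that no non-zero $\phi\in N$ has $V(\phi)=\{0\}$. If $\phi\in N$ and $V(\phi)=\R u_k\neq\{0\}$, the choice $F=\Omega\setminus E_k$ shows that $u_k$ is swept, and with it every non-zero velocity in $V(\phi)$. If $N_0$ is spanned by such vectors, every non-zero velocity in the support of an element of $N_0$ is therefore swept. The support of a non-zero element of $N_0$ contains at least one non-zero velocity, which completes the proof.
\end{proof}

When $\omega=\partial\Omega$, all non-zero velocities are swept. Part (i) and the choice $F=\Omega$ in Step 3 then give the following statement, which contains \cite[Theorem 1]{YY}.

\begin{corollary}\label{C1}
The whole boundary is stabilizing if and only if no non-zero $\phi\in N$ has $V(\phi)=\{0\}$.
\end{corollary}

\begin{remark}
The stationary solutions in Step 3 correspond to an actual passive wall. On each chord with both endpoints outside $\omega$, this wall returns the outgoing particles to the entry point. On all other chords the inflow of $g$ is zero.
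\end{remark}

\section{Bounce-back walls and the nonlinear model}\label{sec:bb}

A specific wall may destroy some of the stationary solutions found above. We now consider the bounce-back law, which is meaningful for any shape of the container under the following symmetry.

\begin{assumption}\label{A1}
There is an involution $k\mapsto k'$ of the indices with $u_{k'}=-u_k$, $f^e_{k'}=f^e_k$ and $A_{i'j'}^{k'l'}=A_{ij}^{kl}$.
\end{assumption}

For $0\le\kappa<1$, the boundary condition is
\begin{equation}\label{bb}
g_k=\beta g_{k'}\quad\text{where }u_k\cdot\n<0,\qquad
\beta=\begin{cases}\kappa&\text{on }\omega,\\ 1&\text{on }\partial\Omega\setminus\omega.\end{cases}
\end{equation}
Thus $\tilde f_k=\tilde f_{k'}$ on the wall, and $\tilde f_k=(1-\kappa)f_k^e+\kappa\tilde f_{k'}$ on the window. The solutions of \eqref{lin}, \eqref{bb} are given by a contraction semigroup $e^{tA}$ on $L^2(\Omega)$ and satisfy \eqref{energy} (see the Appendix). We call $\phi$ even if $\phi_{k'}=\phi_k$ for all $k$, and odd if $\phi_{k'}=-\phi_k$ for all $k$.

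\begin{theorem}\label{T2}
Let $\Omega$ be a bounded connected Lipschitz domain, let Assumption \ref{A1} hold, and fix $\kappa\in[0,1)$. The problem \eqref{lin}, \eqref{bb} is exponentially stable in $L^2(\Omega)$ for every window if and only if
\begin{equation}\label{even}
V(\phi)=\R^d\quad\text{for every non-zero even }\phi\in N .
\end{equation}
\end{theorem}

The additional ingredient is that the even part of $g$ controls the odd part along each chord.

\begin{lemma}\label{Lodd}
Let $g\in\mathcal W$ satisfy \eqref{bb}. On almost every $k$-chord $c$,
$$
\int_c\big([g_k]^2+[g_{k'}]^2\big)ds\le C\int_c\big([g_k+g_{k'}]^2+[D_kg_k]^2+[D_{k'}g_{k'}]^2\big)ds,
$$
with $C$ independent of $g$ and $c$.
\end{lemma}

\begin{proof}
Let $c=\{x+su_k:0<s<\ell\}$, $p=g_{k'}(\cdot,x)$ and $\beta=\beta(x)$. Integration along the characteristics shows that $g_k(t,x+su_k)$ and $g_{k'}(t,x+su_k)$ differ from $\beta p(t-s)$ and $p(t+s)$, respectively, by at most $\int_c([D_kg_k]+[D_{k'}g_{k'}])\,ds$ in $L^2(\R_t)$. For every $\tau\in\R$,
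$$
\int_0^\ell|\beta e^{-i\tau s}+e^{i\tau s}|^2ds=\ell\Big(1+\beta^2+2\beta\frac{\sin2\tau\ell}{2\tau\ell}\Big)\ge\ell(1+\beta^2-\beta)\ge\frac{3\ell}4 .
$$
By Plancherel's theorem, $\frac34\ell\|p\|_{L^2(\R)}^2\le\int_0^\ell\|\beta p(\cdot-s)+p(\cdot+s)\|_{L^2(\R)}^2ds$. Since $\ell$ is bounded, the lemma follows from the triangle and Cauchy--Schwarz inequalities.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
By Assumption \ref{A1}, the even part $\phi^+$ of any $\phi\in N$ belongs to $N$, and $V(\phi^+)\subset V(\phi)$. Thus \eqref{even} implies that all elements of $N_0$ are odd, and hence $|z_k+z_{k'}|\le C|\Pi_0z|$ for all $k$. This includes a static particle, for which $k'=k$. Integrating Lemma \ref{Lodd} over the chords and using \eqref{partial}, we obtain \eqref{obs} for all $g\in\mathcal W$ that satisfy \eqref{bb}. Multiplication by $\zeta(t)$ preserves \eqref{bb}, so Step 1 of the previous proof gives \eqref{decay}.

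Conversely, let an even $\phi$ violate \eqref{even}, and take $F$ and $\omega$ as in \eqref{half}. Then the stationary solution $\mathbf 1_F\phi$ satisfies \eqref{bb}.
\end{proof}

We turn to the nonlinear model \eqref{nonlin}, for which we restrict the geometry.

\begin{assumption}\label{A2}
Either $\Omega$ is uniformly convex, in the sense that $\Omega=\{\Psi>0\}$ with $\Psi\in C^2(\R^d)$ and $c_1I\le-\nabla^2\Psi\le c_2I$ for some $c_1,c_2>0$; or $\Omega$ is a rectangular box and every non-zero velocity is parallel to one of its edges.
\end{assumption}

We treat two settings together:
\begin{itemize}
\item[(a)] Assumption \ref{A1} and condition \eqref{even} hold, $\omega$ is any window, and $0\le\kappa<1$;
\item[(b)] the condition of Corollary \ref{C1} holds, $\omega=\partial\Omega$, and $\kappa=0$.
\end{itemize}
In (b) the term $\beta g_{k'}$ is absent, and no symmetry is assumed. To allow a steady flow through the container, we add a bounded input $h$ that vanishes outside $\omega$:
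\begin{equation}\label{bbh}
g_k=\beta g_{k'}+h_k(x)\quad\text{where }u_k\cdot\n<0 .
\end{equation}
For functions of $x$, set $\|g\|_*=\|g\|_{L^\infty}+\max_k\|u_k\cdot\nabla g_k\|_{L^\infty}$.

\begin{theorem}\label{T3}
Under Assumption \ref{A2}, in setting (a) or (b), there are $\varepsilon,\nu,C>0$ with the following properties. If $\|h\|_{L^\infty}\le\varepsilon$, the problem \eqref{nonlin}, \eqref{bbh} has a steady state $\bar g$ with $\|\bar g\|_*\le C\|h\|_{L^\infty}$. If moreover $g_0$ satisfies \eqref{bbh} and $\|g_0\|_*\le\varepsilon$, there is a unique bounded global mild solution $g$ with $g(0)=g_0$. Its densities $\tilde f_k$ are positive, and
$$
\|g(t)-\bar g\|_{L^\infty(\Omega)}\le Ce^{-\nu t}\|g_0-\bar g\|_*,\qquad t\ge0 .
$$
\end{theorem}

For the Boltzmann equation, $L^2$-decay is upgraded to $L^\infty$-decay by integrating in the velocity variable \cite{Guo}. This is not possible with finitely many velocities. We use instead energy estimates on lower-dimensional slices of $\Omega$, in the space
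$$
X=L^\infty\big(\Omega;L^2(0,\infty)\big),\qquad \|g\|_X=\esup_{\Omega}\,[g].
$$
Elements of $X$ are extended by zero to $t<0$. Let $\mathcal D$ be the set of all $g\in X\cap\mathcal W$ that satisfy \eqref{bb} and $Dg\in X$. In the next two lemmas, $V$ and $W$ range over the finitely many subspaces spanned by velocities, including $\{0\}$. We write $\Sigma_V(y)=(y+V)\cap\Omega$ and denote the diameter of this slice by $r_V(y)$. Slices carry the Lebesgue measure of their dimension, and $r_k:=r_{\R u_k}$.

\begin{lemma}\label{Lgeo}
Under Assumption \ref{A2}, there are $c,C>0$ such that the following holds for every slice $\Sigma$ parallel to $V\ne\{0\}$, with diameter $r$, and every $y\in\Sigma$.
\begin{itemize}
\item[(i)] If $W\subset V$, $j=\dim W\ge1$, $u_k\in V\setminus W$ and $0<\delta<1$, then the set $\{z\in\Sigma_W(y):r_k(z)<\delta r\}$ has measure at most $C\delta r^j$.
\item[(ii)] There is $W\subsetneq V$ such that $r_k(z)\ge cr$ for all $z\in\Sigma_W(y)$ and all $u_k\in V\setminus W$.
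\end{itemize}
\end{lemma}

\begin{proof}
In a box, the functions $r_k$ are bounded below. Hence the set in (i) is empty for small $\delta$, which proves (i), and (ii) holds with $W=\{0\}$.

In the uniformly convex case, Taylor's formula places $\Sigma_W(z)-z$ between the two balls $\{v\in W:\Psi(z)+v\cdot\nabla\Psi(z)>c_i|v|^2/2\}$, $i=1,2$. Let $P_W$ be the orthogonal projection onto $W\ne\{0\}$. Computing the radii of these balls gives
\begin{equation}\label{size}
C^{-1}r_W(z)\le\sqrt{\Psi(z)}+|P_W\nabla\Psi(z)|\le Cr_W(z).
\end{equation}
The set in (i) is thus contained in $\{0<\Psi<C\delta^2r^2\}$. By uniform concavity, the latter set meets every line in at most two intervals, each of length at most $C\delta r$. Fubini's theorem gives (i).

For (ii), fix a small $\theta>0$. One of the intervals $[\theta^{i+1}r,\theta^ir)$, $1\le i\le n+1$, contains none of the numbers $r_k(y)$. Let $W$ be spanned by the non-zero $u_k\in V$ with $r_k(y)<\theta^{i+1}r$. Then $r_k(y)\ge\theta^ir$ for $u_k\in V\setminus W$, and we are done if $W=\{0\}$. Otherwise, \eqref{size} bounds $\sqrt{\Psi(y)}$ and $|u_k\cdot\nabla\Psi(y)|$, for the $u_k$ that span $W$, by $C\theta^{i+1}r$. Hence $r_W(y)\le C\theta^{i+1}r$, and $W\ne V$ if $\theta$ is small. For $u_k\in V\setminus W$ and $z\in\Sigma_W(y)$, inequality \eqref{size} and the Lipschitz continuity of $\nabla\Psi$ give
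$$
Cr_k(z)\ge|u_k\cdot\nabla\Psi(z)|\ge|u_k\cdot\nabla\Psi(y)|-Cr_W(y)\ge(c-C\theta)\theta^ir .
$$
The constants here do not depend on $\theta$, so a small $\theta$ yields (ii).
\end{proof}

\begin{lemma}\label{Lsup}
Under the hypotheses of Theorem \ref{T3}, for each $\lambda_0>0$ there is $C_*$ such that
$$
\|g\|_X\le C_*\|(\lambda+D+L)g\|_X,\qquad g\in\mathcal D,\quad 0\le\lambda\le\lambda_0 .
$$
\end{lemma}

\begin{proof}
Put $H=(\lambda+D+L)g$. By homogeneity we may assume $\|H\|_X\le1$. Set
$$
a_k=[g_k]^2,\qquad a=\sum_ka_k,\qquad b_V=1+\sum_{u_k\notin V}a_k .
$$
All statements below hold for almost every slice and almost every point. By Fubini's theorem, a null set meets almost every slice in a null set, and only finitely many subspaces occur.

\emph{Step 1: estimates on slices.} We claim that, on slices $\Sigma$ parallel to $V$,
\begin{equation}\label{slice}
\int_\Sigma a\le C\int_\Sigma b_V .
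\end{equation}
Let $P$ be the projection of $\R^n$ that deletes the components with $u_k\notin V$. Then $w=Pg$ satisfies \eqref{bb} and
$$
(\lambda+D+PL)w=\tilde H:=P\big(H-L(g-w)\big),\qquad [\tilde H]^2\le Cb_V .
$$
The slice $\Sigma$ is a union of $k$-chords for each non-zero $u_k\in V$. Multiplying by $w$ and using the identity \eqref{green} of the Appendix on these chords, we find $\lambda\|w\|_\Sigma^2+\|L^{1/2}w\|_\Sigma^2\le\|w\|_\Sigma\|\tilde H\|_\Sigma$. Together with the equation for $w$, this gives
\begin{equation}\label{res}
R_N(w;\Sigma)^2\le C\big(\|w\|_\Sigma\|\tilde H\|_\Sigma+\|\tilde H\|_\Sigma^2\big).
\end{equation}
In setting (b), the inflow is zero, so \eqref{chord} and \eqref{moving} give $\|w\|_\Sigma\le CR_N(w;\Sigma)$. The same holds in setting (a) if $V\ne\R^d$. Indeed, the elements of $N$ in the range of $P$ are then odd, so that $|w_k+w_{k'}|\le C\dist(w,N)$, and Lemma \ref{Lodd} applies. In setting (a) with $V=\R^d$, identity \eqref{green} also bounds $|w|_\omega^2$ by the right-hand side of \eqref{res}, and we use \eqref{obs} as established in the proof of Theorem \ref{T2}. In all cases $\|w\|_\Sigma\le C\|\tilde H\|_\Sigma$, which proves \eqref{slice}.

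Furthermore, $[Dg]^2\le C(a+1)$. We square \eqref{chord}, average over $z$, and use the boundedness of $r_k$ to obtain
\begin{equation}\label{point}
a_k(y)\le C+\frac{C}{r_k(y)}\int_{\Sigma_{\R u_k}(y)}a,\qquad u_k\ne0 .
\end{equation}

\emph{Step 2: pointwise estimates.} We show by induction on $\dim V$ that, on slices $\Sigma$ parallel to $V$,
\begin{equation}\label{supV}
\esup_\Sigma a\le C\esup_\Sigma b_V .
\end{equation}
For $V=\{0\}$ this is \eqref{slice}. Let $p=\dim V\ge1$, let $r$ be the diameter of $\Sigma$, and set
$$
b=\esup_\Sigma b_V,\qquad m_j=\max_{W\subset V,\ \dim W=j}\ \esup_{y\in\Sigma}\ r^{-j}\int_{\Sigma_W(y)}a,\qquad 0\le j\le p .
$$
Then $m_0=\esup_\Sigma a$ is finite because $g\in X$, and $m_p\le Cb$ by \eqref{slice}.

For $y\in\Sigma$, take $W$ from Lemma \ref{Lgeo}(ii). On $\Sigma_W(y)$, inequality \eqref{point} gives $b_W=b_V+\sum_{u_k\in V\setminus W}a_k\le C(b+m_1)$. The induction hypothesis for $W$ therefore yields
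\begin{equation}\label{m0}
m_0\le C(m_1+b).
\end{equation}
Next let $W\subset V$ have dimension $j$ with $1\le j<p$, and let $u_k\in V\setminus W$. We split $\Sigma_W(y)$ into the parts where $r_k<\delta r$ and $r_k\ge\delta r$. On the first part we use Lemma \ref{Lgeo}(i), and on the second we use \eqref{point} and Fubini's theorem. This gives
$$
\int_{\Sigma_W(y)}a_k\le C\delta r^jm_0+Cr^j+\frac C{\delta r}\int_{\Sigma_{W+\R u_k}(y)}a .
$$
By \eqref{slice} for $W$, it follows that
$$
m_j\le C\big(\delta m_0+\delta^{-1}m_{j+1}+b\big),\qquad 0<\delta<1 .
$$
Descending from $j=p$, we conclude that for each $\epsilon>0$ there is $C_\epsilon$, independent of $\Sigma$, with $m_j\le\epsilon m_0+C_\epsilon b$ for $1\le j\le p$. For small $\epsilon$, inequality \eqref{m0} now gives $m_0\le Cb$, which is \eqref{supV}.

Finally, we take for $V$ the span of all velocities. Then $b_V=1$, and \eqref{supV} proves the lemma.
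\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}}]
\emph{Step 1: a linear estimate.} For $\lambda>0$, the operator $\lambda+D:\mathcal D\to X$ has an inverse of norm at most $\sqrt n/\lambda$ on $X$ (see the Appendix). Hence $\lambda_0+D+L$ is invertible for a large $\lambda_0$. Put $\nu=1/(2C_*)$. By Lemma \ref{Lsup} and a Neumann series, invertibility at $\lambda\in[0,\lambda_0]$ implies bounded invertibility on $[\lambda-\nu,\lambda]$. After finitely many steps we see that $D+L-\nu$ has a bounded inverse on $X$.

Let $z$ be the mild solution of $z_t=Az+H$, $z(0)=z_0$, with $z_0\in L^\infty(\Omega)$ and $e^{\nu t}H\in X$. Let $S_0$ be the collisionless semigroup of the Appendix and $w=e^{-t}S_0(t)z_0$, so that $\|w\|_X\le C\|z_0\|_{L^\infty}$. By uniqueness of mild solutions,
$$
e^{\nu t}z=w+(D+L-\nu)^{-1}\big(e^{\nu t}H+(1+\nu-L)w\big).
$$
Therefore
\begin{equation}\label{Xest}
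\|e^{\nu t}z\|_X\le C\big(\|z_0\|_{L^\infty}+\|e^{\nu t}H\|_X\big).
\end{equation}

\emph{Step 2: the steady state.} There is a function $g^h$ satisfying \eqref{bbh}, with $u_k\cdot\nabla g_k^h=0$ and $\|g^h\|_{L^\infty}\le C\|h\|_{L^\infty}$. Indeed, on a $k$-chord from $x$ to $y$ with an endpoint in $\omega$, the equations $g_k^h=\beta(x)g_{k'}^h+h_k(x)$ and $g_{k'}^h=\beta(y)g_k^h+h_{k'}(y)$ have determinant at least $1-\kappa$. On the other chords, and for a static particle, we take zero. In setting (b) we simply take $g_k^h=h_k(x)$.

By Theorem \ref{T2} or Corollary \ref{C1}, $(-A)^{-1}=\int_0^\infty e^{tA}dt$ exists on $L^2(\Omega)$. By \eqref{Xest} and the Cauchy--Schwarz inequality, it is bounded on $L^\infty(\Omega)$. For small $h$, the contraction principle in $L^\infty(\Omega)$ gives a solution of
$$
\bar g=g^h+(-A)^{-1}\big(B(\bar g,\bar g)-Lg^h\big)
$$
with $\|\bar g\|_{L^\infty}\le C\|h\|_{L^\infty}$. This is a steady state of \eqref{nonlin}, \eqref{bbh}, and the equation gives the bound on $\|\bar g\|_*$.

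\emph{Step 3: the evolution.} The difference $z=g-\bar g$ must solve
\begin{equation}\label{diff}
z_t=Az+2B(\bar g,z)+B(z,z),\qquad z(0)=z_0:=g_0-\bar g .
\end{equation}
Here $z_0$ is in the domain of $A$, and $\|Az_0\|_{L^\infty}\le C\|z_0\|_*$. As is customary in boundary stabilization \cite{BC,Yang}, we differentiate only in time. Let $Y$ be the Banach space of functions on $(0,\infty)\times\Omega$ with norm $\|z\|_Y=\|e^{\nu t}z\|_X+\|e^{\nu t}z_t\|_X$. The Sobolev inequality in $t$ gives $\|z(t)\|_{L^\infty}\le Ce^{-\nu t}\|z\|_Y$. Consequently,
$$
\|B(z,w)\|_Y\le C\|z\|_Y\|w\|_Y,\qquad \|B(\bar g,z)\|_Y\le C\varepsilon\|z\|_Y .
$$
If $H\in Y$, then $H\in H^1(0,\infty;L^2(\Omega))$. The solution of $z_t=Az+H$, $z(0)=z_0$, is then continuously differentiable in $L^2(\Omega)$, and $z_t$ is the mild solution with initial value $Az_0+H(0)$ and source $H_t$. Applying \eqref{Xest} to $z$ and $z_t$, we get
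$$
\|z\|_Y\le C\big(\|z_0\|_*+\|H\|_Y\big).
$$
For small $\varepsilon$, the contraction principle in $Y$ thus gives a solution of \eqref{diff} with $\|z\|_Y\le C\|z_0\|_*$. This proves the decay. Positivity follows from $|g|\le C\varepsilon$, and uniqueness among bounded mild solutions of \eqref{diff} follows from Gronwall's inequality in $L^2(\Omega)$.
\end{proof}

\section{Applications to the coplanar model and related models}\label{sec:app}

The coplanar model has the velocities
$$
u_1=(U,0),\quad u_2=(-U,0),\quad u_3=(0,U),\quad u_4=(0,-U),\qquad U>0,
$$
and the single collision $(1,2)\leftrightarrow(3,4)$. Its invariants are the vectors with $\psi_1+\psi_2=\psi_3+\psi_4$. Those with $V(\psi)\ne\R^2$ are the multiples of $(1,-1,0,0)$ and of $(0,0,1,-1)$. By Theorem \ref{T1}(i), a window is stabilizing if and only if almost every horizontal chord and almost every vertical chord has an endpoint in it. In the unit square, two adjacent edges suffice, and no window of total length less than $2$ does.

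Now let $f_e$ have four equal components and let the wall be of bounce-back type, which on the square coincides with specular reflection. On a reflecting piece of the edge $x_1=1$, the integrand of the boundary term in \cite[Section IV]{YY} is $U(e^{-U}-e^{U})(\tilde f_1-f_1^e)^2$. It has the wrong sign, so the rule of \cite{YY} does not cover this wall. On the other hand, the two invariants above are odd, and \eqref{even} holds. By Theorem \ref{T2}, an arbitrarily short window stabilizes the linearized model in any bounded connected Lipschitz domain. By Theorem \ref{T3}, it also stabilizes the nonlinear model locally, for instance in the square or in a disc.

Next, add the drift $(U/4,U/4)$ to the four velocities. No two of them are then parallel, and every non-zero invariant has at least two non-zero entries. By Theorem \ref{T1}(ii), every window is stabilizing. Yet the invariant $(1,0,1,0)$, multiplied by any function of $x_1+x_2-\frac32Ut$, gives an undamped plane wave in the whole plane. Thus the condition in Theorem \ref{T1}(ii) does not imply the Shizuta--Kawashima condition.

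The three-dimensional Broadwell model has the velocities $\pm Ue_1,\pm Ue_2,\pm Ue_3$, and its invariants satisfy $\psi_1+\psi_2=\psi_3+\psi_4=\psi_5+\psi_6$. If $V(\psi)\ne\R^3$, these three sums vanish. Hence $N_0$ is spanned by the three momentum components, each of which is odd and supported on a line. A window is therefore stabilizing if and only if all three axis directions are swept. If $f_e$ has equal components and the wall is of bounce-back type, Theorem \ref{T2} applies to every window, and so does Theorem \ref{T3} in a ball or an axis-parallel cube.

Finally, consider the velocity set $\{-1,0,1\}^d$, $d\ge2$, which contains a static particle. Let the rates be positive exactly for the collisions that conserve momentum and energy. The collisions $(u,u+e_i+e_j)\leftrightarrow(u+e_i,u+e_j)$, $i\neq j$, force an invariant to be a sum of functions of one coordinate. The collisions $(e_i,-e_i)\leftrightarrow(e_j,-e_j)$ then give $\psi(u)=a+b\cdot u+c|u|^2$. Suppose that $\psi$ vanishes at all velocities with $\xi\cdot u\ne0$, where, say, $\xi_1\ne0$. These velocities form a symmetric set containing $e_1$ and, for each $j\ge2$, one of $e_1\pm e_j$. Hence $b=0$ and $a+c=a+2c=0$, so $\psi=0$. By Theorem \ref{T1}(ii), every window is stabilizing.

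\section{Concluding remarks}

For linearized discrete-velocity models, stabilization from a part of the boundary is governed by the subspaces spanned by the supports of the collision invariants. We have obtained exact criteria for a given window in the plane, for all windows in any dimension, and for all windows with bounce-back walls under Assumption \ref{A1}.

Some questions remain open. For $d\ge3$ and a general model, we have not characterized the stabilizing windows of an arbitrary domain. Theorem \ref{T1}(iii) leaves undecided the affine spaces that touch $\bar\omega$ without meeting $\omega$. The nonlinear result is local, needs Assumption \ref{A2}, and requires one bounded directional derivative of each initial density.

\appendix

We collect here the facts about the boundary condition \eqref{bb} used above. On a $k$-chord $c=\{x+su_k:0<s<\ell\}$, join $g_k$ and $g_{k'}$ into a single function on a loop of length $2\ell$. The equation $Dg=0$ with \eqref{bb} rotates this loop at unit speed and multiplies the values by $\beta$ at each passage through an endpoint. A static component does not change. For zero inflow on the whole boundary, each component is simply shifted along its chords, and Assumption \ref{A1} is not needed.

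These formulas define a semigroup $S_0(t)$ that contracts both the $L^2$-norm and $\max_k\|g_k\|_{L^\infty}$. It is strongly continuous on $L^2(\Omega)$, by dominated convergence over the chords. Its generator is $(A_0g)_k=-u_k\cdot\nabla g_k$, defined on those $g\in L^2(\Omega)$ for which these derivatives lie in $L^2(\Omega)$ and \eqref{bb} holds. The bounded dissipative perturbation $A=A_0-L$ generates a contraction semigroup.

If $w\in\mathcal W$ satisfies \eqref{bb}, integration along $c$ gives
\begin{equation}\label{green}
2\int_c\int_\R\big(w_kD_kw_k+w_{k'}D_{k'}w_{k'}\big)dt\,ds=\gamma\sum_{y}\big([w_k]^2+[w_{k'}]^2\big)(y),
\end{equation}
where $y$ runs over the endpoints of $c$ in $\omega$ and $\gamma=(1-\kappa^2)/(1+\kappa^2)$. For zero inflow on the whole boundary, this holds for each component separately. For a static component, $\int_\R w_kD_kw_k\,dt=0$. The wall terms cancel on each chord, so the traces need not be square-integrable over the wall. The same computation at fixed time proves \eqref{energy} for initial data in the domain of $A$. It extends to all data in $L^2(\Omega)$ by density and Fatou's lemma.

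Finally, for $H\in X$ and $\lambda>0$, the function
$$
w(t)=\int_0^\infty e^{-\lambda s}S_0(s)H(t-s)\,ds
$$
vanishes for $t<0$ and solves $(\lambda+D)w=H$ with \eqref{bb}. The $k$-th component of $S_0(s)H$ at $x$ is a number in $[0,1]$ times one component of $H$ at one point. The number, the component and the point depend only on $(s,x,k)$. Minkowski's inequality therefore gives $[w_k]\le\|H\|_X/\lambda$ almost everywhere. Thus $w\in\mathcal D$, and it is the only solution in $\mathcal D$ by \eqref{green}. This formula also shows that solutions in $\mathcal D$ are mild solutions with zero initial value.

\end{document}
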